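# The Number of Rules Examined and the Overfitting of Rule Induction

Claude

*Autonomous unpublished manuscript*

**Abstract**—A rule learner examines only a small part of the conjunctions of $K$ out of $d$ terms. Can the number $M$ of rules examined replace the shatter coefficient in a generalization bound? We show that it cannot, but that for independent features a fixed power of $Md$ essentially can. Suppose that every term has frequency at most $p$ and that $M$ is somewhat smaller than the sample length $L$. Then, for any labels and any adaptive search making $M$ exactly answered counting queries, the logarithm of the effective shatter coefficient is $O(\ln M+\ln d+K+\ln\ln L)$, whereas uniform bounds give $K\ln d$. We also find the optimal exponent: when $M$ is a large power of $d$, the largest possible coefficient is $M^{1/(1-p)+o(1)}$. For breadth-first search of bounded breadth on noise, we compute the effective dimension exactly. For balanced features it increases with $K$ to the finite limit $3+2\sqrt2$.

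Generalization bounds usually charge a learner for every function that it might have chosen. A rule induction algorithm never looks at most of these functions. In the experiments of Vorontsov [1], the search space holds up to $5\cdot10^8$ conjunctions, while one run evaluates fewer than $10^5$. Counts of evaluated conjunctions serve there as estimates of the local shatter coefficient, and the measured effective dimension is small and apparently unrelated to the dimension of the data. More search is known to cause more overfitting [2, 3]. It is therefore natural to ask how much a search can overfit if it examines only $M$ rules.

The union bound over the examined rules does not apply, because each rule is chosen after earlier counts have been seen. Indeed, we show that a greedy search through $O(d)$ rules can overfit as much as the best of $d^{5.8}$ independent rules. Our main result is that, for independent features, the gain from adaptivity is limited to a fixed power, whatever the strategy and the rank. For balanced binary features and large budgets, $M$ examined rules are worth $M^{2+o(1)}$ independent ones in the worst case.

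Section 1 states the problem and compares the known bounds. Section 2 contains two lemmas. Section 3 proves the upper bound, and Section 4 shows that its exponent is optimal. Section 5 treats breadth-first search, and Section 6 discusses the assumptions.

## 1. OVERFITTING OF A RULE SEARCH

We work under the weak probabilistic axiom of [1]. A full sample $X^L=(x_1,\dots,x_L)$, $L=2l$, with labels $y_i=\pm1$ is fixed. All its partitions into a training half and a testing half are equally likely. Put $\epsilon_i=1$ for training objects and $\epsilon_i=-1$ for testing objects, and write

$$\langle f,g\rangle=\frac1L\sum_{i}f(x_i)g(x_i),\qquad \|f\|^2=\langle f,f\rangle,\qquad Z(f)=\frac1{\sqrt L}\sum_i\epsilon_iy_if(x_i).$$

Objects have $n$ discrete features. A *term* is a predicate of one feature. Each feature generates between one and $s$ terms, and there are $d\ge2$ terms in all. Let $\Phi$ be the family of sets $T$ of at most $K$ terms of distinct features, so that $|\Phi|\le(d+1)^K$. The conjunction of the terms of $T$ is denoted by $\varphi_T$.

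A rule $\varphi$ for the positive class has the error indicator $[y_i=1]-y_i\varphi(x_i)$. Hence its overfitting, the testing error rate minus the training error rate, is

$$\delta(\varphi)=\delta(0)+2Z(\varphi)/\sqrt L .$$

The first summand is the overfitting of the rule that covers nothing, and it does not depend on the search. We measure the second on its natural scale by the *normalized overfitting*

$$z(\varphi)=Z(\varphi)/\|\varphi\| .$$

Without normalization, long conjunctions would look harmless merely because they cover few objects.

**Definition 1.1.** A *counting search* with $M$ queries adaptively names $M$ subsets of $X^L$, is told the exact number of training objects in each, and then returns a conjunction $\varphi_T$, $T\in\Phi$. It may know the full sample and all labels in advance, and its running time is unrestricted.

Evaluating a rule takes two queries, which give the numbers $c^+$ and $c^-$ of covered positive and negative training objects. Any learner guided by these numbers is a counting search.

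The union bound for $\Delta$ fixed rules allows $z\approx\sqrt{2\ln\Delta}$. Following the idea of [1], we read this relation backwards.

**Definition 1.2.** If a search returns $\varphi$, its *effective shatter coefficient* is $\hat\Delta=\exp\bigl(\frac12\max\{z(\varphi),0\}^2\bigr)$, and its *effective dimension* is $D=\ln\hat\Delta/\ln d$.

Both quantities depend on the partition. Unlike the coefficient in [1], they refer to normalized overfitting.

**Independent features.** Fix a product distribution $\pi$ of the features under which every value of every feature has probability at least $1/s$, and every term $\beta$ has probability $p_\beta\in(0,p]$, where $p<1$. Put $q=1-p$. Write $\langle\cdot,\cdot\rangle_\pi$ and $\|\cdot\|_\pi$ for the inner product and norm of $L_2(\pi)$. Call a function *simple* if it depends on at most $K$ features.

**Definition 1.3.** The features are *$(N,\xi)$-independent* on $X^L$ if

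$$(1-\xi)\|F\|_\pi^2\le\|F\|^2\le(1+\xi)\|F\|_\pi^2$$

for every sum $F$ of at most $N$ simple functions.

This condition places no restriction on the labels. Throughout, $C$ denotes absolute constants.

**Proposition 1.1.** *Let the objects be drawn independently from $\pi$, and let $L\ge C\xi^{-2}Ns^{2K}K^4\ln^4(sn)$, where $0<\xi<1$. Then the features are $(N,\xi)$-independent with probability at least $1-n^{-\ln^3n}$.*

**Proof.** We use the restricted isometry theorem [4, Theorem 12.31]. For an orthonormal system of $P$ functions bounded by $B$, it states that $L\ge CB^2\xi^{-2}m\ln^4P$ independent points preserve the squared norms of all combinations of $m$ functions within factors $1\pm\xi$, with probability at least $1-P^{-\ln^3P}$.

For each feature choose an orthonormal basis containing the constant 1, and form the products involving at most $K$ features. Then $n\le P\le(sn)^K$ and $B^2\le s^K$. A sum of $N$ simple functions involves at most $Ns^K$ products. The proposition is proved.

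**Known bounds.** Counting the search space, as is done in significant pattern mining [5], gives $z^2=O(K\ln d)$. Wager and Walther [6] prove the corresponding bound $O(\ln L\ln d)$ for the leaves of regression trees in high dimension, allowing continuous features, and give a matching lower bound. No bound that holds for all conjunctions at once can be of smaller order; see (4.2).

Microchoice bounds [7] follow the algorithm, but they charge $\ln d$ for each added term and again give $K\ln d$. Counting the possible sequences of answers [8] gives $z^2=O(M\ln L)$, which is worse once $M\ge K\ln d$. The combinatorial bounds for conjunctions in [9] use the structure of the set of rules and not the search effort. The methods of [10, 11] do account for the search, but yield estimates rather than guarantees. We know of no earlier bound under which $D$ stays bounded as $K$ grows, even for $M=O(d)$.

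## 2. TWO LEMMAS

**Pairing.** A random partition can be generated in two stages. First order the sample at random and pair the $i$th object with the $(l+i)$th. Then use independent fair signs $\sigma_1,\dots,\sigma_l$ to choose the training object in each pair. In the new numbering,

$$Z(f)=\sum_{i=1}^l\sigma_iA_i(f),\qquad A_i(f)=\frac{y_if(x_i)-y_{l+i}f(x_{l+i})}{\sqrt L}.$$

For every pairing,

$$\sum_iA_i(f)^2\le2\|f\|^2,\qquad |A_i(f)|\le2\max|f|/\sqrt L. \tag{2.1}$$

**Lemma 2.1.** *If $|f|,|g|\le B$, then $\sum_iA_i(f)A_i(g)$ differs from*

$$\frac L{L-1}\bigl(\langle f,g\rangle-\langle f,y\rangle\langle g,y\rangle\bigr)$$

*by more than $t$ with probability at most $2\exp(-Lt^2/(512B^4))$.*

**Proof.** Each pair is a uniform pair of distinct objects, so the displayed expression is the mean of the sum. A transposition changes the sum by at most $16B^2/L$. This bounds the increments of the martingale that reveals the order one object at a time, and Azuma's inequality applies. The lemma is proved.

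**Expansion of a conjunction.** Put $\chi_\beta=(\beta-p_\beta)/\sqrt{p_\beta(1-p_\beta)}$ and $\chi_U=\prod_{\beta\in U}\chi_\beta$ for $U\in\Phi$. These functions have unit norm in $L_2(\pi)$. Two of them are orthogonal unless they involve the same set of features. The normalized conjunction is

$$\psi_T=\frac{\varphi_T}{\|\varphi_T\|_\pi}=\prod_{\beta\in T}\bigl(\sqrt{p_\beta}+\sqrt{1-p_\beta}\,\chi_\beta\bigr)=\sum_{U\subseteq T}c_{T,U}\chi_U .$$

For a family $\mathcal U\subseteq\Phi$, let $\psi_T^{\mathcal U}$ be the part of this sum with $U\in\mathcal U$, and put $V(T,\mathcal U)=\|\psi_T^{\mathcal U}\|_\pi^2$. If each $\beta\in T$ is retained independently with probability $1-p_\beta$, then $V(T,\mathcal U)$ is the probability that the retained set belongs to $\mathcal U$.

The next lemma says that $N$ functions $\chi_U$ explain a noticeable part of only about $N^{1/q}$ conjunctions. It is a tail version of Shearer's entropy inequality [12].

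**Lemma 2.2.** *Let $|\mathcal U|\le N$ and $0<v\le1$, and suppose that $\mathcal T=\{T\in\Phi:V(T,\mathcal U)\ge v\}$ is nonempty. Then*

$$\sqrt{q\ln|\mathcal T|}\le\sqrt{\ln\frac{2^{K+2}N}{v}}+\sqrt{2\ln\frac2v\,\ln\frac{4K(d+1)}{v}} .$$

**Proof.** Put $\gamma=\ln(2^{K+2}N/v)$ and $B=\ln(4K(d+1)/v)$. Write each $T$ as a word $T_1\dots T_K$, listing its terms in a fixed order and padding with blanks. Let $T$ be uniform on $\mathcal T$, and put

$$h_i(T)=-\ln\mathrm P(T_i\mid T_1,\dots,T_{i-1}).$$

Then $h_i\ge0$ and $\sum_ih_i=\ln|\mathcal T|$.

Given $T$, form a random set of positions $S$. Include the position of each term $\beta$ independently with probability $1-p_\beta$, and include all blank positions. Let $U$ be the set of terms in these positions, and let $h_S=\sum_{i\in S}h_i$. By assumption, $\mathrm P(U\in\mathcal U)\ge v$.

Fixed values $S_0$ and $U_0$ determine the letters in the positions $S_0$. Summing over the words of $\mathcal T$ with these letters gives

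$$\sum_T\mathrm P(T)e^{h_{S_0}(T)}=\sum_T\prod_{i\notin S_0}\mathrm P(T_i\mid T_1,\dots,T_{i-1})\le1,$$

as one sees by summing out the free letters from last to first. Therefore

$$\mathrm P(U\in\mathcal U,\ h_S\ge\gamma)\le2^KNe^{-\gamma}=v/4 .$$

Since there are $d+1$ letters, we also have $\mathrm P(\max_ih_i>B)\le K(d+1)e^{-B}=v/4$.

It follows that some $T$ has all $h_i\le B$ and $\mathrm P(h_S<\gamma\mid T)\ge v/2$. For this $T$, the variable $h_S$ is a sum of independent variables in $[0,B]$, and its mean $m$ is at least $q\ln|\mathcal T|$. If $m\le\gamma$, we are done. Otherwise Chernoff's inequality gives $v/2\le\exp(-(m-\gamma)^2/(2Bm))$, whence

$$\sqrt m\le\gamma/\sqrt m+\sqrt{2B\ln(2/v)}\le\sqrt\gamma+\sqrt{2B\ln(2/v)} .$$

The lemma is proved.

## 3. UPPER BOUND FOR AN ARBITRARY SEARCH

**Theorem 3.1.** *There are absolute constants $C_0$ and $C$ with the following property. For $\eta\in(0,1)$ and $M\ge1$, put*

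$$H=\bigl\lceil C_0\eta^{-1}s^K\ln(dL)\bigr\rceil,\qquad b=\min\Bigl\{K,\frac{\ln M}{\ln(dH)}\Bigr\}.$$

*Suppose that $L\ge2H^8$ and that the features are $(MH^{22},1/2)$-independent on $X^L$. Then, for any labels, the rule $\varphi$ returned by any counting search with $M$ queries satisfies*

$$z(\varphi)\le\Bigl(\sqrt b+C\sqrt{\ln(b+2)}\Bigr)\sqrt{\frac{2\ln(dH)}{1-p}} \tag{3.1}$$

*with probability at least $1-\eta$. In particular, with this probability,*

$$\ln\hat\Delta\le\frac C{1-p}\Bigl(\ln M+\ln d+K\ln s+\ln\ln L+\ln\frac1\eta\Bigr). \tag{3.2}$$

The proof shows that a search learns appreciably about few functions $\chi_U$. This principle underlies lower bounds for statistical queries [13] and for learning with limited communication [14]. Here the answers are exact and all come from the same sample. By Lemma 2.2, few conjunctions ever have a noticeable part of their variance explained. A chaining argument then charges each part of the variance only for the conjunctions that reach it.

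**Proof.** We may assume that the search is deterministic. Put $J=H^8$, $\tau=3H^{-3}$, and $N=MH^{22}$. We take $C_0$ large and use without comment inequalities that hold for large $H$. Note that $K\le2^K\le s^K\le H/C_0$.

Let $\mathcal F$ be the set of all nonzero functions $\psi_T^{\mathcal U}$. Then $\ln|\mathcal F|\le K\ln(d+1)+2^K\le H/2$. Every $f\in\mathcal F$ is simple, so

$$\max|f|^2\le s^K\|f\|_\pi^2\le H\|f\|^2 .$$

*Step 1: blocks.* By Lemma 2.1 with $t=1/H$, outside an event of probability $1/H$ the pairing satisfies

$$\sum_iA_i(f)^2\le(1+2/H)\|f\|^2\qquad\text{for all }f\in\mathcal F .$$

Fix such a pairing. Divide the pairs into $J$ blocks of at most $L/J$ pairs each, and let $Z_j(f)$ be the contribution of block $j$ to $Z(f)$.

Let $G_j$ be the event that $|Z_j(f)|\le\tau\|f\|$ for all $f\in\mathcal F$. By (2.1), the squared coefficients of $Z_j(f)$ sum to at most $4H^{-7}\|f\|^2$. By Hoeffding's inequality, some $G_j$ fails with probability at most $2J|\mathcal F|e^{-H}\le1/H$.

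Let $\mathrm P'$ and $\mathrm E'$ denote probability and expectation conditional on all the $G_j$. Under $\mathrm P'$, the blocks are independent and the sign vector of each block is symmetric. Moreover, $\mathrm E'Y\le(1+2/H)\mathrm EY$ whenever $Y\ge0$. Hence $\mathrm E'\sum_jZ_j(f)^2\le(1+5/H)\|f\|^2$ for $f\in\mathcal F$.

Let $E$ be the event that $\sum_jZ_j(f)^2>(1+6/H)\|f\|^2$ for some $f\in\mathcal F$. The summands lie in $[0,\tau^2\|f\|^2]$, so Hoeffding's inequality gives

$$\mathrm P'(E)\le|\mathcal F|e^{-2H^2/81}\le e^{-H/2}.$$

Even on $E$, the sum is at most $J\tau^2\|f\|^2=9H^2\|f\|^2$.

*Step 2: an observer.* Consider an observer who receives the answer to each query block by block, one count at each moment. At time $t^*=MJ$ the observer knows the returned set $\hat T$. During $J$ further moments the blocks are revealed completely.

Each message is a function of one block, and the function is determined by the earlier messages. The set of sign vectors compatible with a history is therefore a product over the blocks. Thus the blocks remain independent given the history, and each message changes the conditional law of only one block.

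Let $m_{t,j}(f)$ be the conditional expectation of $Z_j(f)$ under $\mathrm P'$ at time $t$. It is linear in $f$, and $m_{0,j}=0$ by symmetry. By Doob's inequality, the conditional probability of $E$ stays below $H^{-3}$ at all times, except with probability $H^3e^{-H/2}\le1/H$. Outside this exception, Jensen's inequality gives

$$\sum_jm_{t,j}(f)^2\le(1+15/H)\|f\|^2\qquad\text{for all }t\text{ and all }f\in\mathcal F. \tag{3.3}$$

*Step 3: few sets are exposed.* Call $U\in\Phi$ *exposed* from the first moment at which $|m_{t,j}(\chi_U)|\ge H^{-5}$ for some $j$. Let $\mathcal U_t$ be the family of sets exposed by time $t$. We claim that

$$\mathrm P'(|\mathcal U_{t^*}|\ge N)\le1/H. \tag{3.4}$$

List the first $N'=\min\{N,|\mathcal U_{t^*}|\}$ exposed sets as $U_1,\dots,U_{N'}$, breaking ties in a fixed way. Let $j_i$ be the block that exposed $U_i$, and let $\omega_i$ be the sign of the corresponding conditional expectation. Put

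$$Y=\sum_{i\le N'}\omega_iZ_{j_i}(\chi_{U_i})=\sum_jZ_j(F_j),\qquad F_j=\sum_{i:\,j_i=j}\omega_i\chi_{U_i}.$$

Conditioning each summand at its moment of exposure gives

$$\mathrm E'Y\ge H^{-5}\,\mathrm E'N'\ge H^{-5}N\,\mathrm P'(|\mathcal U_{t^*}|\ge N).$$

On the other hand, at most $s^K$ sets $U$ involve a given set of features, so $\sum_j\|F_j\|_\pi^2\le s^KN$. By (2.1) and Definition 1.3, each history determines a linear form $\sum_jZ_j(F_j)$ in the signs whose squared coefficients sum to at most $3s^KN$. There are at most $L^{MJ}$ histories up to time $t^*$. The standard bound for the expected maximum of sub-Gaussian variables gives

$$\mathrm E'Y\le2\sqrt{6s^KN\ln(2L^{MJ})}\le2\sqrt{NMH^9}.$$

Thus the probability in (3.4) is at most $2H^{-3/2}$, which proves the claim.

*Step 4: explained variance.* Put $e_T=\psi_T/\|\psi_T\|$ and

$$m_t(T)=\sum_jm_{t,j}(e_T),\qquad W_t(T)=\sum_jm_{t,j}(e_T)^2 .$$

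The martingale $m_t(T)$ starts at 0 and ends at $z(\varphi_T)$.

The unexposed sets contribute at most $2^{K/2}H^{-5}$ in absolute value to $m_{t,j}(\psi_T)$. The squares of these contributions sum over $j$ to at most $1/H$. To the exposed part we apply (3.3), using $\|\psi_T^{\mathcal U_t}\|^2\le\frac32V(T,\mathcal U_t)$. Since $\|\psi_T\|^2\ge\frac12$, whenever (3.3) holds we obtain

$$W_t(T)\le7V(T,\mathcal U_t)+4/H. \tag{3.5}$$

*Step 5: a martingale inequality.* Let $0<\gamma\le H$ and $w\ge1/H$. Let $\theta$ be a stopping time, and let the set $T$ be known at time $\theta$. We claim that, except with $\mathrm P'$-probability $e^{-\gamma}$,

$$m_t(T)-m_\theta(T)\le\sqrt{2\gamma w}+1/H\qquad\text{whenever }t\ge\theta\text{ and }W_t(T)\le w. \tag{3.6}$$

Put $\lambda=\sqrt{2\gamma/w}$, so that $\lambda\tau\le1/2$. By the conditional independence of the blocks, $\Pi_t=\prod_j(1+\lambda m_{t,j}(e_T))$, $t\ge\theta$, is a positive martingale. Except with probability $e^{-\gamma}$, it never exceeds $e^\gamma\Pi_\theta$. The inequalities $x-x^2/2-|x|^3\le\ln(1+x)\le x$, valid for $|x|\le1/2$, then give

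$$\lambda\bigl(m_t(T)-m_\theta(T)\bigr)\le\gamma+(\lambda^2/2+\lambda^3\tau)W_t(T).$$

If $W_t(T)\le w$, the increment is at most $\sqrt{2\gamma w}+2\gamma\tau$. This proves (3.6).

*Step 6: chaining.* Put $v_i=4^{-i}/(b+2)$, and let $I$ be the first index with $v_I\le1/H$. Then $2\le I<H$ and $v_I>1/(4H)$.

For $1\le i\le I$, let $t_i(T)$ be the first time $t\le t^*$ with $V(T,\mathcal U_t)\ge v_i$. If there is no such time, put $t_i(T)=t^*$ when $T=\hat T$, and $t_i(T)=\infty$ otherwise. Also put $t_{I+1}(T)=0$ and $t_0(T)=t^*+J$. These are stopping times, and for $T=\hat T$ they are finite and nonincreasing in $i$.

Let $N_{I+1}=|\Phi|$. For $i\le I$, let $N_i$ be the smaller of $|\Phi|$ and one plus the largest cardinality allowed by Lemma 2.2 with $v=v_i$. If $|\mathcal U_{t^*}|\le N$, then at most $N_i$ sets have $t_i(T)<\infty$.

Put $\gamma_i=\ln(N_iH^2)\le H$ and $\Lambda=\sqrt{2\ln(dH)/q}$. Then

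$$\sqrt{2\gamma_i}\le\Lambda\Bigl(\sqrt b+C\sqrt{i+\ln(b+2)}\Bigr),\qquad1\le i\le I. \tag{3.7}$$

For $b<K$, this follows from Lemma 2.2, because $\ln M=b\ln(dH)$ and the numbers $N/M$, $2^K$, and $1/v_i$ are bounded by fixed powers of $H$. For $b=K$, it follows from $N_i\le|\Phi|$.

Put $w_1=1+15/H$ and $w_i=7v_{i-1}+5/H$ for $2\le i\le I+1$. For each $i$, order the sets $T$ by $t_i(T)$, breaking ties in a fixed way. Apply (3.6) to the first $N_i$ sets with finite $t_i(T)$, taking $\theta=t_i(T)$, $\gamma=\gamma_i$, and $w=w_i$. The total probability of failure is at most $(I+1)H^{-2}\le1/H$.

Suppose now that none of the exceptional events occurs, and write $t_i=t_i(\hat T)$. For every $i$, the set $\hat T$ is among those just selected. Furthermore, $W_{t_{i-1}}(\hat T)\le w_i$. For $i=1$ this follows from (3.3). For $i\ge2$, we have $V(\hat T,\mathcal U_t)<v_{i-1}$ at the moment preceding $t_{i-1}$. We apply (3.5) at that moment and note that one message changes $W$ by at most $\tau^2\le1/H$. Consequently,

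$$z(\varphi_{\hat T})=\sum_{i=1}^{I+1}\bigl(m_{t_{i-1}}(\hat T)-m_{t_i}(\hat T)\bigr)\le1+\sum_{i=1}^{I+1}\sqrt{2\gamma_iw_i}.$$

In the last sum, the first term is at most $\sqrt{2\gamma_1}+\sqrt{30}$, and the last is at most $\sqrt{24}$. For $2\le i\le I$ we have $w_i\le48\cdot4^{-i}/(b+2)$, so by (3.7) the remaining terms total at most $C\Lambda$. Applying (3.7) to $\gamma_1$ gives (3.1), and (3.2) follows. The five exceptional events have total probability at most $5/H\le\eta$. The theorem is proved.

**Remark 3.1.** By Proposition 1.1, the theorem allows nearly as many queries as there are objects. Fix $s$, $p$, and $\varepsilon>0$. Let the objects be drawn from $\pi$, let $d$ be a positive power of $L$, and let $M\le L^{1-\varepsilon}$. If $K\le c\ln L$ for a small $c=c(s,\varepsilon)>0$, then $z(\varphi)=O(\sqrt{\ln L})$ from above, with probability tending to one. At ranks of order $\ln L$, the uniform bound is of order $\ln L$.

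**Remark 3.2.** Put all $y_i=1$ and regard the two halves as two classes. Then $z=(c^+-c^-)/\sqrt{c^++c^-}$. The theorem therefore also bounds the significance that a search can find after balanced class labels have been permuted at random.

## 4. TIGHTNESS OF THE BOUND

In this section and the next, $K$ and $p$ are fixed and $n\to\infty$. The features are binary, and each generates one term of probability $p$, so $d=n$. Put $u=\sqrt{2\ln n}$. The abbreviation *whp* means with probability tending to one.

**Definition 4.1.** A sequence of full samples is a *noise sequence* if $L\ge n$, the features are $(2,o(1))$-independent, and every feature vector occurs equally often with the two labels.

For example, draw $l=\lceil n^c\rceil$ vectors from $\pi$, where $c\ge1$, and take each twice with opposite labels. By Proposition 1.1, this whp gives a noise sequence. If $c>b$, it also whp satisfies the assumptions of Theorem 3.1 for $M=n^{b+o(1)}$ and $\eta=1/\ln n$. On such samples, every counting search with this budget whp has

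$$D\le\frac{b+C\sqrt{b\ln b}}{1-p}\qquad(b\ge2), \tag{4.1}$$

whatever the value of $K$.

On a noise sequence, $\langle f,y\rangle=0$ for every function $f$ of the features. Hence $c^+-c^-=\frac12\sqrt L\,Z(\varphi)$, and evaluating a rule reveals $Z(\varphi)$. Also, $z(\varphi_T)=(1+o(1))Z(\psi_T)$ uniformly in $T$.

**Lemma 4.1.** *On a noise sequence, consider nonrandom families of simple functions with $\|f\|_\pi=1$. Let $a,c>0$ and $0\le\rho<1$ be fixed.*

(a) *If a family has $O(n^a)$ members, then whp $\max|Z(f)|\le(\sqrt a+o(1))u$.*

(b) *If a family has at least $cn^a$ members, and $\langle f,g\rangle_\pi\le\rho$ for distinct members, then whp $\max Z(f)\ge(\sqrt{(1-\rho)a}-o(1))u$. For $\rho=0$, this holds simultaneously for $n^{O(1)}$ such families.*

**Proof.** In (b), reduce each family to $\lceil cn^a\rceil$ members. The functions are uniformly bounded. By polarization and Lemma 2.1, whp the pairing satisfies $\sum_iA_i(f)A_i(g)=\langle f,g\rangle_\pi+o(1)$ uniformly over all the functions involved. Fix such a pairing. Part (a) follows from Hoeffding's inequality and the union bound.

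For (b), first replace the signs $\sigma_i$ by standard normal variables. The resulting sums have variances $1+o(1)$ and correlations at most $\rho'=\rho+o(1)$, where we take $\rho'>0$. Rescale them to unit variance. By Slepian's inequality [15], raising correlations makes a Gaussian maximum stochastically smaller. The maximum over a family therefore dominates

$$\sqrt{\rho'}\,Y_0+\sqrt{1-\rho'}\max_{1\le i\le cn^a}Y_i,$$

where the $Y_i$ are independent and standard normal.

Fix a small $\xi>0$. The probability that $\max_{i\ge1}Y_i<(\sqrt a-\xi)u$ is at most $\exp(-n^{c'})$ for some $c'>0$. The probability that $\sqrt{\rho'}\,Y_0<-\xi u$ is at most $n^{-\xi^2/\rho'}$. Both tend to zero, and for $\rho=0$ both do so faster than any power of $n$. This proves (b) for normal variables.

We return to signs by Lindeberg's method, in the form used in [16]. Let $\Psi(\sigma)$ be the minimum over the families of the maximum of $\sum_i\sigma_iA_i(f)$ over a family. Put $\lambda=\ln n$. Replace each maximum by $\lambda^{-1}\ln\sum e^{\lambda(\cdot)}$ and the minimum by $-\lambda^{-1}\ln\sum e^{-\lambda(\cdot)}$. This changes $\Psi$ by $O(1)$.

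Since $A_i(f)=O(L^{-1/2})$, the $k$th derivative of the smoothed function in any one variable is $O(\lambda^{k-1}L^{-k/2})$ for $k\le3$. Compose this function with any translate of a fixed smooth step. By Taylor's formula, replacing one normal variable by a sign changes the expectation by $O(\lambda^2L^{-3/2})$. All $l$ replacements change it by $o(1)$, so the lower bound transfers with a loss of $O(1)$. The lemma is proved.

**Exhaustive search.** For $1\le k\le K$, whp

$$\max_{|T|=k}Z(\psi_T)\ge(\sqrt k-2/q)\,u. \tag{4.2}$$

Indeed, put $r=\lceil\sqrt k\rceil$ and greedily choose $k$-sets with pairwise intersections of size at most $k-r$. Each choice excludes $O(n^{r-1})$ sets, so we obtain at least $cn^{k-r+1}$ sets for some $c>0$. For any two of them, $\langle\psi_T,\psi_{T'}\rangle_\pi=p^{k-|T\cap T'|}\le p^r$. Now apply Lemma 4.1(b), noting that

$$\sqrt{(1-p^r)(k-r+1)}\ge\sqrt k-1-\sqrt k\,p^{\sqrt k}>\sqrt k-2/q .$$

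**Extrapolating search.** We can nearly attain (4.2) with about $n^{qk}$ evaluations. The device is the low-degree approximation of Linial, Mansour, and Nisan [17].

**Theorem 4.2.** *There are constants $b_p$ and $C_p$, depending only on $p$, such that the following holds. For every integer $b\ge b_p$ and every $K\ge b/q$, there is a search that evaluates $O(n^b)$ conjunctions and, on every noise sequence, whp has*

$$D\ge\frac b{1-p}-C_p\sqrt{b\ln b}.$$

**Proof.** Let $\mathcal U$ consist of all sets of at most $b$ terms, and evaluate the corresponding conjunctions. Each $\chi_U$ is a linear combination of conjunctions of subsets of $U$, so $Z(\psi_T^{\mathcal U})$ is now known for every $T$. Put $k=\lfloor(b-2\sqrt{b\ln b})/q\rfloor$, and return the $k$-set $\hat T$ that maximizes $Z(\psi_T^{\mathcal U})$.

For $|T|=k$, the quantity $\|\psi_T-\psi_T^{\mathcal U}\|_\pi^2$ is the probability that a binomial variable with parameters $k$ and $q$ exceeds $b$. By Chernoff's inequality, it is at most $\exp(-(b-kq)^2/(2b))\le b^{-2}$. By Lemma 4.1(a), whp all $k$-sets satisfy

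$$|Z(\psi_T)-Z(\psi_T^{\mathcal U})|\le(\sqrt k/b+o(1))u\le u/q .$$

Together with (4.2), this gives $Z(\psi_{\hat T})\ge(\sqrt k-4/q)u$. For large $b$, it follows that $D\ge k-8\sqrt k/q-o(1)$. The theorem is proved.

Thus (4.1) is attained up to its second-order term. If first $n$ and then $b$ tend to infinity, with $K\ge b/q$, the largest effective shatter coefficient of a search with $M=n^{b+o(1)}$ queries is $M^{1/(1-p)+o(1)}$.

## 5. BREADTH-FIRST SEARCH

We now consider a level-by-level form of Algorithm 6.1 of [1], without its thresholds and with the criterion $\sqrt{c^+}-\sqrt{c^-}$ of [18]. Start with $R_0=\{\varnothing\}$. For $i=1,\dots,K$, let $R_i$ consist of the $B$ best one-term extensions of members of $R_{i-1}$, or of all extensions if there are fewer. Return the best member of $R_1\cup\dots\cup R_K$.

Let the breadth be $B=B_0n^a$, with fixed integers $B_0\ge1$ and $0\le a<K$. The search evaluates $O(n^{a+1})$ conjunctions. Define

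$$g_0=0,\qquad g_i=\sqrt p\,g_{i-1}+\sqrt q,\qquad\text{so that}\qquad g_i^2=\frac{1+\sqrt p}{1-\sqrt p}\,(1-p^{i/2})^2 .$$

**Theorem 5.1.** *On a noise sequence, breadth-first search whp satisfies*

$$\max\{g_{K-a},\ \sqrt a-2/q\}-o(1)\le\sqrt D\le\sqrt a+g_{K-a}+o(1).$$

*In particular, for any constant breadth, $D\to g_K^2$ in probability.*

The gap between this value and the exhaustive maximum resembles the algorithmic threshold of the continuous random energy model [19].

**Proof.** All estimates below hold whp, uniformly in $T$. Put $\zeta(T)=Z(\psi_T)/u$ and $\alpha(T,\beta)=Z(\psi_T\chi_\beta)/u$ for $\beta\notin T$. Then

$$\zeta(T\cup\{\beta\})=\sqrt p\,\zeta(T)+\sqrt q\,\alpha(T,\beta). \tag{5.1}$$

Lemma 4.1(a) gives $|\zeta(T)|\le\sqrt{|T|}+o(1)$ for nonempty $T$, and Chebyshev's inequality gives $\zeta(\varnothing)=o(1)$. By Hoeffding's inequality, $c^++c^-=(1+o(1))lp^{|T|}$. The criterion therefore equals $\frac u2(\zeta(T)+o(1))$, so the search ranks sets by $\zeta$ up to $o(1)$.

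*Lower bound.* Fix a small $\xi>0$. For each $T$ with $|T|<K$, choose $\lfloor n^\xi\rfloor$ disjoint groups of terms outside $T$, each with at least $n^{1-\xi}/2$ members. The functions $\psi_T\chi_\beta$, $\beta\notin T$, are orthonormal in $L_2(\pi)$. By Lemma 4.1(b), every group contains a term with $\alpha(T,\beta)\ge1-\xi$.

The list $R_a$ contains all $a$-sets. Each has $\zeta\ge-\xi$ with probability $1-o(1)$, so by Markov's inequality whp at least half of them do.

Suppose that at least $cn^a$ members of $R_{i-1}$ have $\zeta\ge g_{i-1-a}-O(\xi)$, where $c>0$ is fixed. By (5.1), they have at least $cn^a\lfloor n^\xi\rfloor/K\ge B$ distinct extensions with $\zeta\ge g_{i-a}-O(\xi)$. Hence $R_i$ is full, and all its members satisfy an estimate of the same form. By induction, and since $\xi$ is arbitrary,

$$\zeta(T)\ge g_{i-a}-o(1)\qquad\text{for all }T\in R_i,\ a<i\le K. \tag{5.2}$$

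The lower bound follows from (5.2) with $i=K$ and, when $a\ge1$, from (4.2) applied to $R_a$.

*Upper bound.* Sets of size at most $a$ have $\zeta\le\sqrt a+o(1)$. A member of $R_k$ with $k>a$ ends a chain $T_i=T_{i-1}\cup\{\beta_i\}$ with $T_i\in R_i$. Put $\alpha_i=\alpha(T_{i-1},\beta_i)$.

The $k$ functions $\psi_{T_{i-1}}\chi_{\beta_i}$ are orthonormal, and there are at most $n^k$ possible chains. Apply Lemma 4.1(a) to their combinations with coefficients from an arbitrarily fine finite net of the unit sphere. This gives

$$\sum_{i=1}^k\alpha_i^2\le k+o(1). \tag{5.3}$$

Put $h_i=\zeta(T_i)-g_{i-a}$ for $i\ge a$. Then $h_i=\sqrt p\,h_{i-1}+\sqrt q\,(\alpha_i-1)$ for $i>a$. Apply the Cauchy–Schwarz inequality to (5.1) for $i\le a$ and to this recursion for $i>a$. Using (5.3), we obtain

$$h_k^2\le\sum_{i\le a}\alpha_i^2+\sum_{i>a}(\alpha_i-1)^2+o(1)\le a-2\sum_{i>a}(\alpha_i-1)+o(1).$$

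By (5.2), $h_i\ge-o(1)$ for $i>a$. Also $h_a\le\sqrt a+o(1)$. Hence

$$\sqrt q\sum_{i>a}(\alpha_i-1)=\sum_{i>a}(h_i-\sqrt p\,h_{i-1})\ge h_k-\sqrt a-o(1).$$

If $h_k\ge\sqrt a$, the last two displays give $h_k^2\le a+o(1)$. In either case, $\zeta(T_k)\le\sqrt a+g_{K-a}+o(1)$. The theorem is proved.

## 6. INTERPRETATION AND CONCLUSIONS

The table compares three values of the dimension for a search of constant breadth with $p=1/2$.

| Rank $K$ | 2 | 3 | 5 | 10 | 20 | $\to\infty$ |
|---|---|---|---|---|---|---|
| From the size of the search space | 2 | 3 | 5 | 10 | 20 | $\infty$ |
| From the number of rules examined | 1 | 1 | 1 | 1 | 1 | 1 |
| True limit of $D$ on noise | 1.46 | 2.44 | 3.95 | 5.47 | 5.82 | $3+2\sqrt2$ |

These values do not contradict the smaller ones measured in [1], which concern unnormalized overfitting on data with real signal.

**The role of the assumptions.** The number of queries must be restricted in terms of $L$. With $L$ queries a search learns the whole partition and attains (4.2), even when $L=2n$.

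The features must also be restricted. The limit of $g_K^2$ as $K\to\infty$ grows like $4/(1-p)$ as $p\to1$, so no fixed power of $Md$ serves for arbitrary features.

Finally, the result depends on the rules being conjunctions. By Lemma 4.1(b), $O(n)$ queries suffice to find $K$ terms whose normalized sum $K^{-1/2}\sum\chi_\beta$ has $Z\ge(\sqrt K-o(1))u$.

**Conclusions and open questions:**

– For independent features and a budget $M=d^b$ polynomially smaller than $L$, the effective dimension is bounded independently of the rank. Its largest value is $b/(1-p)+O(\sqrt{b\ln b})$ for fixed $p$. The exact value for a given $b$ remains open.

– Wide breadth-first search has $D=b+O(\sqrt b)$ on noise, so for this algorithm the count of examined rules gives the right leading exponent. The extrapolating search exceeds that exponent by the factor $1/(1-p)$.

– The powers of $H$ in Theorem 3.1 are large, and the theorem gives no useful numbers at the sample lengths of [1]. Practical constants, correlated features, and continuous thresholds require further work.
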